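\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{example}[1]{colframe=blue!50!black,colback=blue!10!white,title=#1}

\newcommand{\rseq}{\mathbf{r}}
\newcommand{\Alg}{\mathcal{P}}
\newcommand{\cost}{\operatorname{cost}}

\title{\sc A Short Proof of the Latency Guarantee\\ for Caching with Delayed Hits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In caching with \emph{delayed hits}, a cache holds $k$ pages, a missing page takes $Z$ time steps to fetch, and every request for that page in the meantime must wait. Gurushankar, Singer, and Subercaseaux proved that the ``Least Recently Used'' policy (LRU), and every other marking policy, is $O(Zk)$-competitive for total latency in this model. Their proof groups requests into phases, and phases into superphases.

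We give a shorter proof, which cuts time at the misses of the optimal schedule. Between two consecutive cuts, all requests after the first $Z$ involve at most $k$ pages, and LRU waits for each of these pages to arrive at most once. The resulting ratio is $Z+k(Z+1)/2$ for LRU and $Z+k(Z+1)$ for any marking policy, in place of the earlier $8Zk$.
\end{abstract}

\section{Introduction}

A cache keeps a few pages close at hand so that most requests avoid a slow trip to the backing store. The classical theory treats this trip as finished by the time the next request is made. Atre, Sherry, Wang, and Berger~\cite{ASWB20} observed that in high-throughput systems many requests can be made during a single trip, and proposed the \emph{delayed hits} model to account for them. Its parameters are the cache size $k$ and the delay $Z$, the duration of a trip measured in requests.

\begin{example}{Example 1}
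Let $Z=4$, and suppose that a page outside the cache is requested at times $1,2,3,4$. The first request is a \emph{miss} and orders the page, which arrives at time $5$. The other three are \emph{delayed hits}, and wait for the same delivery. The total latency is $4+3+2+1=10$. In general, one fetch accounts for a latency between $Z$ and $Z(Z+1)/2$.
\end{example}

Using such bursts, Manohar and Williams~\cite{MW20} showed that deterministic online policies have competitive ratio $\Omega(Zk)$. Gurushankar, Singer, and Subercaseaux~\cite[Theorem~7]{GSS25} gave the matching upper bound $8Zk$ for LRU, and more generally for marking policies. Theirs is the only proof of this result that we know of, and it is our point of comparison. Other versions of the model have been studied by Zhang \emph{et al.}~\cite{ZTL22}, with files of different sizes, and by Liu \emph{et al.}~\cite{LTC26}, with distributed caches.

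The proof in \cite{GSS25} partitions time by looking at the requests: first into phases, and then into superphases, which are padded so that the optimal schedule must miss in each complete one. Finding that miss takes a three-level case analysis. The cost of LRU is then bounded per phase, with a saving on short phases, and summed per superphase.

Our contribution is a proof of the same theorem that starts a new piece of the partition at each miss of the optimal schedule. Every piece then contains a miss by definition, so the superphases, the case analysis, and the treatment of short phases all disappear. Two short lemmas remain. Phases play no role for LRU, and appear only because marking policies are defined through them.

\subsection{Background}

We write $\cost(\rseq,\Alg)$ for the total latency of a policy $\Alg$ on a request sequence $\rseq$, and $\cost(\rseq)$ for the least latency achievable when $\rseq$ is known in advance.

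\begin{definition}[Competitiveness]
A policy $\Alg$ is \emph{$c$-competitive} if $\cost(\rseq,\Alg)\le c\cdot\cost(\rseq)$ for every $\rseq$.
\end{definition}

No additive term is allowed, so such a $c$ also bounds the ratio $\mathsf{CR}(\Alg)$ of \cite{GSS25}, which is the limit of the worst-case ratio as the sequences grow longer.

In classical caching, the $k$-competitiveness of LRU is due to Sleator and Tarjan~\cite{ST85}; for phases and marking, see Fiat \emph{et al.}~\cite{FKL91}. Young~\cite{You94} calls a policy \emph{conservative} if it faults at most $k$ times on any stretch of requests to at most $k$ pages. Applying this property between consecutive faults of the optimum is a folklore way to analyze LRU, and it is the argument we adapt. Our Lemma~\ref{lem:online} is the delayed-hits form of conservativeness. Its proof condenses the reasoning that \cite[Lemmas~10--12]{GSS25} apply to a phase. Our Lemma~\ref{lem:tail} traces delayed hits and evictions back to a recent miss, as does \cite[Lemma~13]{GSS25}. None of these earlier results is assumed below.

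\section{Finite-state machine model}\label{sec:model}

We work in exactly the model of \cite[\S2]{GSS25}, restated here in words.

\subsection{Model description}

Fix integers $Z,k\ge1$, and write $[k]=\{1,\dots,k\}$. An instance is a sequence of requested pages $\rseq=(r_1,\dots,r_T)$. The cache starts as $S^{(0)}=[k]$, and each time step $t=1,\dots,T$ has two parts.
\begin{enumerate}
\item \textbf{Arrival.} If there was a miss at time $t-Z$, then the page $r_{t-Z}$ \emph{arrives}. One page $e_t$ among the \emph{candidates} $S^{(t-1)}\cup\{r_{t-Z}\}$ is evicted, possibly the arriving page itself, and the other candidates form $S^{(t)}$. If nothing arrives, then $e_t=\bot$ and $S^{(t)}=S^{(t-1)}$.
\item \textbf{Request.} If $r_t\in S^{(t)}$, the request is a \emph{hit}, with latency $0$. Failing that, if the same page had a miss at a time $s$ with $t-Z<s<t$, it is a \emph{delayed hit}, with latency $s+Z-t$. Otherwise it is a \emph{miss}, with latency $Z$.
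\end{enumerate}
A \emph{schedule} is a sequence $(e_1,\dots,e_T)$ obeying these rules. Its cost on an interval of time steps is the total latency of the requests made in that interval.

\subsection{Model properties}

A miss at time $s$ starts a \emph{fetch}, which is \emph{in flight} during $[s,s+Z)$. By the request rule, two fetches of the same page are never in flight together. Hence a page stays out of the cache while it is in flight, and we have the following two facts.
\begin{itemize}
\item An arriving page is not already cached. So the cache always has $k$ pages, and every arrival has $k+1$ candidates.
\item A request at time $t$ that is not a hit is for a page in flight. Its latency is $u-t$, where $u\in(t,t+Z]$ is the time at which that page is due to arrive (possibly $u>T$).
\end{itemize}

\subsection{Policies and optimization}

A \emph{policy} assigns a schedule to each instance. The optimal policy, OPT, chooses one of least total cost. At an arrival at time $t$, LRU evicts a candidate whose last request before $t$ is earliest. Pages not yet requested count as earliest, and ties are broken arbitrarily.

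\begin{definition}
An interval $I\subseteq[T]$ is \emph{narrow} if at most $k$ distinct pages are requested in it. A schedule \emph{protects} $I$ if $e_{t'}\ne r_t$ for all $t<t'$ in $I$.
\end{definition}

The \emph{phases} of $\rseq$ are obtained by repeatedly removing from $[T]$ its longest narrow initial interval. A policy is \emph{marking} if its schedules protect every phase.

\section{Segment-based upper bound}

\begin{tcolorbox}[colback=green!10!white]
\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for all $Z,k\ge1$, LRU is $\bigl(Z+k(Z+1)/2\bigr)$-competitive, and every marking policy is $\bigl(Z+k(Z+1)\bigr)$-competitive. Both ratios are $O(Zk)$.
\end{theorem}
\end{tcolorbox}

\subsection{Segments}

Fix $\rseq$. Let $a_1<\dots<a_m$ be the times at which OPT misses, and put $a_{m+1}=T+1$. For $j\in[m]$, the $j$-th \emph{segment} is $[a_j,a_{j+1})$. Its \emph{tail} is the possibly empty interval $[a_j+Z,a_{j+1})$, and its other steps, at most $Z$ in number, form its \emph{head}.

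\begin{example}{Example 2}
Let $k=2$, $Z=3$, and $\rseq=(1,2,3,2,2,1,1,1)$. OPT keeps pages $1$ and $2$ throughout and misses only at time $3$. There is one segment, with head $\{3,4,5\}$ and tail $\{6,7,8\}$. LRU evicts page $1$ at time $6$, so it pays $3$ on the head and $3+2+1$ on the tail.
\end{example}

\subsection{Proving Theorem~\ref{thm:main}}

We need one lemma about each side of the comparison.

\begin{lemma}[Narrow intervals are cheap]\label{lem:online}
Let $I$ be a narrow interval. Then LRU protects $I$, and any schedule that protects $I$ costs at most $kZ(Z+1)/2$ on $I$.
\end{lemma}

\begin{lemma}[Tails are narrow]\label{lem:tail}
The tail of every segment is narrow.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
OPT pays $Z$ for each miss, so $\cost(\rseq)\ge mZ$. Before time $a_1$, all requests are for pages of the initial cache, so no schedule pays anything there. (If $m=0$, this covers the whole sequence.)

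A request has latency at most $Z$, so any schedule costs at most $Z^2$ on a head. By the two lemmas, LRU costs at most $kZ(Z+1)/2$ on a tail. Summing over the $m$ segments,
\[
\cost(\rseq,\mathrm{LRU})\le mZ\Bigl(Z+\frac{k(Z+1)}2\Bigr)\le\Bigl(Z+\frac{k(Z+1)}2\Bigr)\cost(\rseq).
\]

Now take a marking policy. A tail meets at most two phases: otherwise it would contain a whole phase and the step after it, and would not be narrow. So the tail splits into at most two narrow intervals, each protected by the policy. By Lemma~\ref{lem:online} it costs at most $kZ(Z+1)$, and the same sum gives the ratio $Z+k(Z+1)$.
\end{proof}

\subsection{LRU policy upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
An arrival during $I$ has $k+1$ candidates, so one of them is not requested in $I$. That candidate is less recently used than every page requested so far in $I$, and so LRU evicts none of those pages. Thus LRU protects $I$.

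Now take any schedule that protects $I$, and a page $p$ with a request in $I$ that is not a hit. Let $t$ be the first such request, and let $u\in(t,t+Z]$ be the time at which $p$ is due to arrive. A request for $p$ at a time $s\in[t,u)$ has latency $u-s$. Since $p$ is not evicted at any time in $I$ after $t$, its requests in $I$ from time $u$ on are hits. So the requests for $p$ in $I$ cost at most $Z+(Z-1)+\dots+1=Z(Z+1)/2$. There are at most $k$ such pages $p$.
\end{proof}

\subsection{The optimal policy on a tail}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Suppose the tail $[a_j+Z,a_{j+1})$ is nonempty. Every fetch that OPT starts by time $a_j$ has arrived by time $a_j+Z$, and OPT starts no other before $a_{j+1}$. So OPT has nothing in flight during the tail. Hence every request in the tail is a hit for OPT, and its cache remains equal to $S^{(a_j+Z)}$. All these requests are therefore for the $k$ pages of that cache.
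\end{proof}

\section{Discussion}

For large $k$, the argument loses little for LRU. To see this, extend Example~2 using bursts like those of \cite{MW20}. Let $k\ge2$, write $p^{\times j}$ for $j$ consecutive requests for $p$, and take
\[
\rseq=\bigl(1,2,\dots,k+1,\;k^{\times(Z-1)},\;1^{\times Z},\,2^{\times Z},\dots,(k-1)^{\times Z}\bigr).
\]
Keeping the initial cache costs $Z$. Under LRU, a page arrives at the first step of each burst $i^{\times Z}$, and the least recently used candidate is then $i$. So LRU pays $Z+(k-1)Z(Z+1)/2$. Prepending requests for page $1$ makes the instance as long as desired. Together with Theorem~\ref{thm:main}, this places the competitive ratio of LRU between
\[
1+\frac{(k-1)(Z+1)}2\qquad\text{and}\qquad Z+\frac{k(Z+1)}2,
\]
two bounds that differ by less than $3Z/2$. We have not determined the exact value. Can it be found by treating the heads, where we charged every request the full delay, with more care?

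\end{document}
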